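# A SHORT PROOF OF GOLDSTEIN'S DESCENT THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, complete proof of Theorem 1 of [1]. It concerns descent along bounded directions for a functional on Hilbert space that is bounded below and has a uniformly continuous gradient on its initial level set. One maximization on an interval replaces the subsequence argument, the mean value theorem, and the verification that a segment stays in the level set. Two conventions used in the proof in [1] are made explicit: the level set is closed, and, for convergence of the iterates themselves, the step sizes are bounded. Examples show that neither can be omitted. The same maximization shows that cluster points are stationary for exact line search and for Curry's rule.

---

Throughout, $[\cdot,\cdot]$ is the inner product of a real Hilbert space $H$. We are given $f:H\to\mathbb R$, a starting point $x_0$, and a number $\sigma\in(0,\frac12]$. The set $S=\{x: f(x)\le f(x_0)\}$ is taken to be closed, as it is whenever $f$ is continuous (see Remark 2).

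Directions are supplied by a map $\varphi:S\to H$ with $\|\varphi\|\le M$. We require that $s(x)=[\nabla f(x),\varphi(x)]$ be nonnegative, and that for each $\epsilon>0$ there be a $\delta>0$ such that $s(x)<\delta$ implies $\|\nabla f(x)\|<\epsilon$. For $s(x)>0$ and $\rho>0$ put

$$g(x,\rho)=\frac{f(x)-f(x-\rho\varphi(x))}{\rho\,s(x)}.$$

Write $\varphi_k=\varphi(x_k)$ and $s_k=s(x_k)$. The iteration is $x_{k+1}=x_k-\rho_k\varphi_k$, where

- $\rho_k=0$ if $s_k=0$;
- $\rho_k=1$ if $s_k>0$ and $g(x_k,1)\ge\sigma$;
- otherwise $\rho_k$ is any positive number with $\sigma\le g(x_k,\rho_k)\le1-\sigma$.

**Theorem 1** (Goldstein [1]). *Let $f$ be bounded below and Fréchet differentiable at each point of the closed set $S$, with $\nabla f$ uniformly continuous on $S$. Then an admissible $\rho_k\le1$ exists at every stage, and the following hold for every admissible choice of steps.*

*(a) The values $f(x_k)$ decrease to a limit $L$, and $\nabla f(x_k)\to0$.*

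*(b) The gradient vanishes at each cluster point of $\{x_k\}$. If $S$ is compact, $\varphi=\nabla f$ has finitely many zeros in $S$, and the $\rho_k$ are bounded (for instance by $1$), then $\{x_k\}$ converges.*

*(c) If $S$ is convex, $f$ is convex on $S$, and $\varphi=\nabla f$, then $L=\inf_H f$, and each weak cluster point of $\{x_k\}$ minimizes $f$.*

**Proof.** Given $x_k\in S$ with $s_k>0$, let

$$D(t)=\max\{f(x_k)-f(x_k-t\varphi_k),\,0\}.$$

This function is continuous, since $f$ is continuous at points of $S$ and $D=0$ on the open set where $x_k-t\varphi_k\notin S$. The quotient $D(t)/(ts_k)$ tends to $1$ as $t\downarrow0$. If $g(x_k,1)<\sigma$, the quotient therefore equals $\frac12$ somewhere in $(0,1)$, which gives an admissible step.

(a) Every step satisfies $f(x_k)-f(x_{k+1})\ge\sigma\rho_ks_k\ge0$. So the iterates stay in $S$, their values decrease to a finite limit $L$, and

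$$\rho_ks_k\to0. \tag{1}$$

Suppose $0<\rho_k<1$, and maximize

$$D(t)-(1-\sigma)s_kt \qquad\text{over } 0\le t\le\rho_k .$$

This function is zero at $0$, positive for small $t>0$, and nonpositive at $\rho_k$. Its maximum is thus attained at an interior point $t$ with $D(t)>0$. Hence $y=x_k-t\varphi_k$ lies in $S$, so we may differentiate at $t$, obtaining $[\nabla f(y),\varphi_k]=(1-\sigma)s_k$. Consequently

$$\sigma s_k=[\nabla f(x_k)-\nabla f(y),\varphi_k]\le M\omega(M\rho_k),$$

where $\omega(r)=\sup\{\|\nabla f(u)-\nabla f(v)\|: u,v\in S,\ \|u-v\|\le r\}$.

For every $k$ and every $\tau\in(0,1)$, according as $\rho_k\ge\tau$ or $\rho_k<\tau$, we now have

$$s_k\le\frac{\rho_ks_k}{\tau}\qquad\text{or}\qquad s_k\le\frac{M\omega(M\tau)}{\sigma}.$$

By (1), $\limsup s_k\le M\omega(M\tau)/\sigma$. Letting $\tau\downarrow0$ gives $s_k\to0$, and so $\nabla f(x_k)\to0$.

(b) Cluster points lie in $S$, where $\nabla f$ is continuous, so the first assertion follows from (a).

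For the second, let $z_k$ be a zero of $\nabla f$ in $S$ nearest to $x_k$. Compactness and the first assertion show that zeros exist and that $x_k-z_k\to0$. Also $\|x_{k+1}-x_k\|^2=\rho_k(\rho_ks_k)\to0$ by (1). Hence $z_{k+1}-z_k\to0$. Since the $z_k$ lie in a finite set, they are eventually constant, and $\{x_k\}$ converges.

(c) Suppose $c=L-f(y)>0$ for some $y$. Then $y\in S$, and convexity gives $[\nabla f(x_k),x_k-y]\ge f(x_k)-f(y)\ge c$. Expanding the square,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\rho_k(\rho_ks_k-2c).$$

By (1) the last term is eventually nonpositive, so $\{x_k\}$ is bounded. Then (a) gives $c\le[\nabla f(x_k),x_k-y]\to0$, which is impossible. Thus $L=\inf_Hf$.

Each set $\{x\in S:f(x)\le f(x_k)\}$ is closed and convex, hence weakly closed, and contains a tail of the sequence. A weak cluster point $z$ lies in all these sets, so $f(z)\le L$. Q.E.D.

**Remarks**

None of these remarks is needed for the proof above.

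1. *Comparison with earlier proofs.* The usual proof of (a), as in [1], passes to a subsequence with $s_k\ge\epsilon$ and uses the mean value theorem to keep its steps away from zero. It is short when $f$ is smooth on all of $H$. Under the stated hypotheses it needs a further argument: a step may cross a region outside $S$, where nothing is assumed about $f$, and the mean value point may lie there. This is not addressed in [1].

   Recent work on related step rules meets the same obstacle. Mannel [2, Assumption 4.6(3)] adds a hypothesis on a neighborhood of $S$. Fox, Mishkin, Vaswani and Schmidt [3, Proposition 7] prove separately, for Lipschitz gradients, that short steps stay in a level set. One can likewise complete [1] by locating a first crossing, checking that the segment before it lies in $S$, and applying the mean value theorem there. The maximization above does all three jobs at once, because the positivity of the maximum puts $y$ in $S$.

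   In (b), nearest zeros replace both the counting argument of [1] and the customary appeal to connectedness of the cluster set [4]. The main step of (c) is referred in [1] to another paper. The known treatments of unbounded level sets [5, 6] use quasi-Fejér convergence, with a summable series of errors. Here no series is summed, since the limit (1) serves in all three parts.

2. *Closedness of $S$ cannot be omitted.* The proof in [1] takes the continuity of $g$ for granted and evaluates $\nabla f$ at cluster points. Closedness is all that we use in place of this.

   Without it, (a) is false. On $\mathbb R$ let $x_k=2^{-k}$. Put $f(x)=x-x_k/2$ when $|x-x_k|<x_k/10$, and $f=1$ elsewhere. Then $f>0$, and $f'=1$ on $S$. With $\varphi=1$ we have $g(x_k,1)<0$ and $g(x_k,x_k/2)=\frac12$. So $\{x_k\}$ obeys the rule, although $f'(x_k)=1$ for all $k$.

3. *The bound on the steps in (b) cannot be omitted.* The steps constructed in [1] are at most $1$, and the proof there uses $x_{k+1}-x_k\to0$. With unbounded steps the iterates can alternate between two wells.

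   Put $a_k=1+2^{-k}$ and $d_k=8^{-k-1}$. On $[a_{k+1},a_k]$ take a positive continuous function, at most $d_k$, with end values $d_{k+1},d_k$ and integral less than $\sigma d_k^2$. Add a triangular bump on the middle half of the interval to bring the integral to $d_k(a_k+a_{k+1})/2$. The bump has height at most $2\cdot4^{-k}$ and vanishes on $[a_k-d_k,a_k]$. These pieces define a function $p$ on $(1,2]$. Extend it by $p(t)=t(t-1)$ on $[0,1]$ and by $d_0$ on $[2,\infty)$.

   Then $f(x)=\int_1^{|x|}p$ is $C^1$, has compact level sets, and has only the critical points $0,\pm1$. Take $\varphi=f'$, $x_k=(-1)^ka_k$ and $\rho_k=(a_k+a_{k+1})/d_k$. We have $g(x_k,1)<\sigma$ and $g(x_k,\rho_k)=\frac12$, so this divergent sequence obeys the rule.

4. *The choice $\varphi=\nabla f$ is always allowed,* even for unbounded $S$. Only its boundedness needs checking. Fix $r>0$ with $\omega(r)\le1$, and let $x\in S$ have $a=\|\nabla f(x)\|>0$. Form $D$ at $x$ with the unit direction $\nabla f(x)/a$. If $D(r)>ar/2$, then $a<2(f(x_0)-\inf f)/r$. Otherwise, maximizing $D(t)-at/2$ on $[0,r]$ as in (a) gives $a/2\le\omega(r)\le1$.

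Exact line search and the rule of Curry [7] receive two further, separate arguments in [1]. One maximization proves stationarity of cluster points for both. We make no claim here about convergence of the whole sequence under these rules.

**Theorem 2** (Steepest descent; Curry). *Let $f$ be Fréchet differentiable at each point of the closed set $S$, with $\nabla f$ continuous on $S$. Let $x_{k+1}=x_k-\rho_k\nabla f(x_k)$. Whenever $\nabla f(x_k)\ne0$, suppose that $\rho_k$ either minimizes $t\mapsto f(x_k-t\nabla f(x_k))$ on $t\ge0$ or is the first positive zero of its derivative. Then $\nabla f$ vanishes at each cluster point of $\{x_k\}$.*

**Proof.** We may assume that no $\nabla f(x_k)$ vanishes, since otherwise the sequence is eventually constant at a zero of $\nabla f$. Given $x_k\in S$, define $s_k$ and $D$ as before, with $\varphi=\nabla f$.

Under either rule $\rho_k$ maximizes $D$ on $[0,\rho_k]$. For Curry's rule this holds because the maximum is positive, so an interior maximizer would be an earlier zero of the derivative. Thus $x_{k+1}\in S$ and $D'(\rho_k)=0$.

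The function $D(t)-s_kt/2$ has positive right derivative at $0$ and negative derivative at $\rho_k$. It therefore has a positive maximum on $[0,\rho_k]$ at an interior point $t_k$. As before, $y_k=x_k-t_k\nabla f(x_k)$ lies in $S$, and $[\nabla f(x_k)-\nabla f(y_k),\nabla f(x_k)]=s_k/2$. Hence

$$f(x_k)-f(x_{k+1})\ge D(t_k)>\tfrac12t_ks_k,\qquad \|\nabla f(x_k)\|\le2\|\nabla f(x_k)-\nabla f(y_k)\|. \tag{2}$$

Let $z$ be a cluster point. Then $f(x_k)\downarrow f(z)$, so $t_ks_k\to0$. If $\nabla f(z)\neq0$, then along a subsequence with $x_k\to z$ we get $t_k\to0$ and $y_k\to z$. The last inequality in (2) then gives $\nabla f(z)=0$, a contradiction. Q.E.D.

**ACKNOWLEDGEMENT**

The theorems are not new, and the tools are classical. Taking an interior extremum of a function minus a linear term is the device behind the theorems of Rolle and Darboux. Moré and Thuente [8] use such an auxiliary function to find steps satisfying Wolfe's conditions, and estimating $s_k$ from a change in slope goes back to Wolfe [9]. The principle behind (b) is Ostrowski's [4], as is acknowledged in [1]. The expansion of the square in (c) is the one used in [5, 6], and comparison with a point strictly below the limiting value is familiar from subgradient methods. The contribution of this note is to apply the extremum device to the upper inequality in Goldstein's rule and to reduce the rest of the proof to (1).
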